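\documentclass[12pt]{article}
\usepackage[margin=1.125in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BW}{\mathrm{BW}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\vcentcolon=}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{A Cut-Set Bound for Multiplication\\ on Reed-Solomon Encoded Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $s\ge3$ servers holds one evaluation of a line $f_0+f_1X$ over $\F_q$, and sends a user an arbitrary function of it. Recovering a further evaluation costs at least $\frac{s}{s-1}\log_2q$ bits, by the cut-set bound for repair. We find the corresponding bound for the product $f_0f_1$. Over every finite field and for every set of $s$ servers, the user must download at least
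\[
\min\Big\{2,\ \frac{s}{s-2}\Big\}\cdot\log_2(q/6)
\]
bits. For fixed $s$ and odd $q\to\infty$, this is asymptotically tight for almost all sets of servers.

For Reed-Solomon codes of fixed dimension $k$ and almost all sets of $s$ servers, we show that a product of two distinct message symbols costs at least $2\log_2q-6$ bits when $k\le s\le4k-4$, and at least $\frac{2s}{s-k+2}\log_2(q/6)$ bits when $k\le s\le3k-4$. Blackwell and Wootters stated a lower bound of $2\log_2q-O(1)$ for all $s\ge3$. Our results establish it for $k\le s\le4k-4$ and large $q$, and show that for $k=2$ it fails once $s$ exceeds an absolute constant.
\end{abstract}

\section{Introduction}

Suppose that a message $\mathbf f=(f_0,\dots,f_{k-1})\in\F_q^k$ is stored with a Reed-Solomon (RS) code, so that the server indexed by $\alpha\in\F_q$ holds $f(\alpha)=\sum_if_i\alpha^i$. A user who can reach $s$ of the servers wants the value $g(\mathbf f)$ of some function $g$. Each server replies with a function of its own symbol. The \emph{bandwidth} is the total length of the replies.

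When $g(\mathbf f)$ is another codeword symbol, this is the repair problem, and we know what each additional server is worth. The \emph{cut-set bound} \cite{DGW10} says that the bandwidth is at least
\begin{equation}\label{eq:cutset}
\frac{s}{s-k+1}\log_2q.
\end{equation}
The reason is that any $k-1$ servers know nothing about the answer, so the others must supply all of it. Suitable RS codes meet this bound \cite{TYB18,CT22}.

Blackwell and Wootters \cite{BW26} began the study of non-linear $g$ with the monomials $g_{i,j}(\mathbf f)\defeq f_if_j$, $i\ne j$. They state a lower bound of $2\log_2q-O(1)$, in which the number of servers does not appear. In view of \eqref{eq:cutset}, we ask:
\begin{center}\itshape
What is the cut-set bound for \textbf{multiplication}? That is, how does the\\ bandwidth of computing $f_if_j$ depend on the number of servers?
\end{center}

\paragraph{Main Result in a Nutshell.}
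For $k=2$, repair loses the contribution of one server, and we show that multiplication loses the contribution of two. This is so even though two servers together know the whole message. Unless the user downloads about $2\log_2q$ bits, enough for interpolation, the bandwidth is at least about $\frac{s}{s-2}\log_2q$. For odd $q$ and almost all sets of servers, this is asymptotically achievable. In that setting a third and a fourth server save only a constant number of bits, while a fifth brings the cost from $2\log_2q$ down to about $\frac53\log_2q$.

\subsection{Evaluation Schemes}

We use the model of \cite{BW26}, but keep track of the set of servers.

\begin{definition}[Scheme, bandwidth]
Let $S\subseteq\F_q$ and $g:\F_q^k\to\F_q$. A \emph{scheme} for $g$ on $S$ consists of integers $t_\alpha\ge0$ and leakage functions $\lambda_\alpha:\F_q\to\{0,1\}^{t_\alpha}$, for $\alpha\in S$, such that the transcript $(\lambda_\alpha(f(\alpha)))_{\alpha\in S}$ determines $g(\mathbf f)$ for all $\mathbf f\in\F_q^k$. Its \emph{bandwidth} is $t=\sum_\alpha t_\alpha$. We write $\BW_g(S)$ for the least bandwidth of such a scheme.
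\end{definition}

We assume no linearity, and the servers may send different numbers of bits. A \emph{$t$-bit, $s$-server quadratic monomial recovery scheme (QM)} in the sense of \cite{BW26} exists exactly when $\BW_{g_{i,j}}(S)\le t$ for every $S$ of size $s$.

\subsection{Our Results}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $k=2$, $g=g_{0,1}$ and $s\ge3$.
\begin{enumerate}[label=(\alph*)]
\item For every prime power $q$ and every $S\subseteq\F_q$ of size $s$,
\[
\BW_g(S)\ge\min\Big\{2,\frac{s}{s-2}\Big\}\log_2(q/6).
\]
\item For every $\eps>0$ there is $C=C(s,\eps)$ such that, for every odd $q$, all but a $C/q$ fraction of the sets $S\subseteq\F_q$ of size $s$ satisfy
\[
\BW_g(S)\le\Big(\min\Big\{2,\frac{s}{s-2}\Big\}+\eps\Big)\log_2q+C.
\]
\end{enumerate}
\end{theorem}

For general $k$ we require $S$ to be \emph{generic}. This is an explicit condition (Definition~\ref{def:generic}), satisfied by all but an $O_s(1/q)$ fraction of sets.

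\begin{theorem}\label{thm:k}
Let $s\ge k\ge2$ and $0\le i<j<k$, and let $S\subseteq\F_q$ be a generic set of size $s$. Reading a fraction with non-positive denominator as $+\infty$, we have
\begin{align}
\BW_{g_{i,j}}(S)&\ge\min\Big\{2,\ \frac{s}{s-2k+2}\Big\}\log_2(q/6),\label{eq:k1}\\
\BW_{g_{i,j}}(S)&\ge\min\Big\{\frac{2s}{s-k+2},\ \frac{s}{s-2k+3}\Big\}\log_2(q/6).\label{eq:k2}
\end{align}
\end{theorem}

The ratio $\frac{s}{s-2k+2}$ is that of \eqref{eq:cutset} for dimension $2k-1$, the dimension of the square of the code. When $s\le3k-4$, the minimum in \eqref{eq:k2} is $\frac{2s}{s-k+2}$, the cut-set ratio for recovering \emph{both} factors. In that range, for $f_0f_1$ and even $s-k$, the bound is attained up to $O_s(1)$ bits by some generic set over infinitely many fields (Proposition~\ref{prop:both}).

For the worst-case quantity studied in \cite{BW26}, we obtain the following.

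\begin{corollary}\label{cor:QM}
\begin{enumerate}[label=(\alph*)]
\item If $k\le s\le4k-4$ and $q$ is large enough in terms of $k$, then every $t$-bit, $s$-server QM for $g_{i,j}$ with $i\ne j$ has $t\ge2\log_2q-6$.
\item There is an absolute constant $s_0$ such that, for $k=2$, all large enough $q$ and all $s_0\le s\le q$, there is an $s$-server QM for $g_{0,1}$ with at most $1.9\log_2q$ bits.
\end{enumerate}
\end{corollary}

Thus the main theorem of \cite{BW26} needs a restriction on $s$. Remark~\ref{rem:gap} locates the gap in its proof; we use no result of that paper.

Finally, the loss of a second server is not special to products.

\begin{theorem}\label{thm:all}
For every $d$ and every $s\ge34$ there is $C=C(d,s)$ with the following property. Let $k=2$, let $\F_q$ have characteristic at least $C$, and let $g\in\F_q[X_0,X_1]$ have degree at most $d$. If $g$ is not a polynomial in a single linear form, then all but a $C/q$ fraction of the sets $S$ of size $s$ satisfy $\BW_g(S)\ge\frac{s}{s-2}\log_2q-C$.
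\end{theorem}

In this setting, then, $f_0f_1$ is asymptotically as cheap as any polynomial that is not a function of one linear form.

\subsection{Technical Overview}

We outline the proof of Theorem~\ref{thm:main}.

\paragraph{Step 1: Cutting out two servers.}
Use the symbols of two servers as coordinates $x,y$ on the space of lines. The product $f_0f_1$ becomes a quadratic form $Q(x,y)$, and the two leakage functions cut $\F_q^2$ into a grid of $K$ boxes. If the other servers have $R$ possible joint replies, then $Q$ takes at most $R$ values on every box. So there are many \emph{collisions} $Q(x,y)=Q(x',y')$ inside boxes.

\paragraph{Step 2: Symmetries of collisions.}
We read the collision equation as a relation between the pairs $(x,x')$ and $(y,y')$. Apart from degenerate pairs, this relation is a Cayley graph on an abelian group of order about $q^2$. Weil's bounds show that its non-trivial eigenvalues have absolute value at most $2\sqrt q$.

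\paragraph{Step 3: Counting all boxes at once.}
For a single box, this eigenvalue bound gives $\Omega(q)$ values only when the box has $\Omega(q^{3/2})$ points. A box with $q$ points can really have as few as $\sqrt q$ values, as subfields show. We instead apply the bound to the two equivalence relations that define the grid. This gives $R=\Omega(\min\{q,q^2/K\})$, the best possible order. Hence either the other servers send $\log_2q-O(1)$ bits, or the total is $2\log_2q-O(1)$.

\paragraph{Step 4: A matching scheme.}
A server that squares its symbol holds $f_0^2+2\alpha f_0f_1+\alpha^2f_1^2$. Interference alignment confines the two unwanted terms to two servers' worth of the transcript.

\subsection{Related Work}

\paragraph{Repair and linear functions.}
Guruswami and Wootters \cite{GW17} developed the trace method for repairing RS codes, and Tamo, Ye and Barg \cite{TYB18} met \eqref{eq:cutset} over large extension fields. For $k=2$, Con and Tamo \cite{CT22} met it up to an additive constant for most evaluation sets over prime fields. General linear functions are treated in \cite{SW21,Kiah24}. Two improvements on \eqref{eq:cutset} for non-linear repair schemes are an additive one over prime fields \cite{CT22}, and a bound of Sun \cite{Sun26} for codes of length four whose cross-ratio lies in the prime field. Our upper bound combines the asymptotic alignment of Cadambe, Jafar and Maleki \cite{CJM10} with the interval-based leakage of \cite{CT22}.

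\paragraph{Homomorphic secret sharing.}
Multiplying Shamir shares locally is standard. Fosli, Ishai, Kolobov and Wootters \cite{FIKW22} show that the best download rate of $1$-private, degree-$2$ homomorphic secret sharing with linear reconstruction is $(s-2)/s$, the ratio that appears in Theorem~\ref{thm:main}. There the inputs are shared independently and many instances are amortized. Here there is one codeword, and reconstruction is arbitrary.

\paragraph{Expanding polynomials.}
The form $x^2+xy$ is a basic example of an expanding polynomial \cite{Bou05,Shk10}. Counting its collisions as incidences between pairs goes back to Bourgain \cite{Bou05}. Cayley graphs and Weil's bounds are used for expansion in \cite{Vu08,HLS13}. These works treat a single box, whereas Theorem~\ref{thm:key} treats a whole partition. Theorem~\ref{thm:all} relies on Tao's classification of expanders \cite{Tao15}.

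\begin{remark}[The argument of \cite{BW26}]\label{rem:gap}
The reduction from ``mQM'' to ``pQM'' in \cite{BW26} projects a line $h$ to the value $h(1)$. It then treats the projections of the lines answering $0$ and the lines answering $1$ as complementary sets. But two lines with the same value at $1$ can answer a query at $\alpha\ne1$ differently, so these sets can overlap.
\end{remark}

\subsection{Open Questions}
\begin{itemize}
\item Is Theorem~\ref{thm:main}(a) tight for even $q$ and $s\ge5$? Our scheme there has ratio $\frac{s+2}{s-2}$ (Appendix~\ref{apx:even}).
\item What is the least $s$ for which \emph{every} set of $s$ servers achieves a ratio below $2$, when $k=2$? We show only that it is finite and at least $5$.
\item What is the right ratio for $k\ge3$ and $s>3k-4$? We have no matching scheme in this range.
\end{itemize}

\section{Preliminaries}

Throughout, $q=p^e$ with $p$ prime, $\Tr:\F_q\to\F_p$ is the trace, logarithms are base $2$, and
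\[
L\defeq\log(q/6).
\]
The lower bounds involving $L$ are trivial if $L\le0$, so in proving them we assume $L>0$. Given a scheme and $A\subseteq S$, let $t(A)\defeq\sum_{\alpha\in A}t_\alpha$. The \emph{heaviest} servers are those with the largest $t_\alpha$. We write $w_i$ for the coefficient of $X^i$ in a polynomial $w$, and $\pi_A\defeq\prod_{\alpha\in A}(X-\alpha)$.

We use the Schwartz--Zippel lemma in the following form. A non-zero polynomial of degree at most $C$ in $s$ variables vanishes on at most a $C/|T|$ fraction of $T^s$, for any non-empty $T\subseteq\F_q$.

We also need two classical estimates. Multiplicative characters are extended by $\chi(0)=0$.

\begin{theorem}[Weil \cite{Wei48}; see {\cite[Theorem 5.41]{LN97}} and {\cite[Chapter 4]{Kat88}}]\label{thm:weil}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\chi$ be a multiplicative character of $\F_q$ of order $m>1$. If $h\in\F_q[X]$ has $r$ distinct roots in $\overline{\F}_q$ and is not a constant times an $m$th power, then $|\sum_{\rho\in\F_q}\chi(h(\rho))|\le(r-1)\sqrt q$.
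\item Let $\chi$ be any multiplicative character, $\psi$ a non-trivial additive character, and $(\mu,\nu)\in\F_q^2\setminus\{(0,0)\}$. Then $|\sum_{\rho\ne0}\chi(\rho)\psi(\mu\rho+\nu/\rho)|\le2\sqrt q$.
\end{enumerate}
\end{theorem}

\section{Symmetries of the collision equation}

\begin{definition}[Admissible form]
A form $Q(x,y)=ax^2+bxy+cy^2$ over $\F_q$ is \emph{admissible} if $b\ne0$, $(a,c)\ne(0,0)$ and $b^2\ne4ac$.
\end{definition}

The three conditions exclude forms such as $x^2-y^2$, $xy$ and $(x+y)^2$.

\begin{lemma}\label{lem:cayley}
Let $Q$ be admissible, and let $\Omega\defeq\{(x,x')\in\F_q^2:x'\ne\pm x\}$. There are an abelian group $G$, a bijection $\iota:\Omega\to G$ and a set $\Gamma\subseteq G$ such that:
\begin{enumerate}[label=(\roman*)]
\item for $(x,x'),(y,y')\in\Omega$, we have $Q(x,y)=Q(x',y')$ if and only if $\iota(x,x')^{-1}\iota(y,y')\in\Gamma$;
\item $|\Gamma|/|G|\le1/(q-1)$;
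\item $|\sum_{\gamma\in\Gamma}\xi(\gamma)|\le2\sqrt q$ for every non-trivial character $\xi$ of $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Odd characteristic.} Let $G=\F_q^*\times\F_q^*$ and $\iota(x,x')=(x-x',x+x')$. If $\iota(x,x')=(u,v)$ and $\iota(y,y')=(\rho u,\sigma v)$, then
\[
2\big(Q(x,y)-Q(x',y')\big)=uv\,(2a+b\rho+b\sigma+2c\rho\sigma).
\]
Since $b^2\ne4ac$, the polynomials $2a+b\rho$ and $b+2c\rho$ have no common root. So (i) and (ii) hold for
\[
\Gamma=\Big\{\Big(\rho,-\frac{2a+b\rho}{b+2c\rho}\Big):\ \rho(2a+b\rho)(b+2c\rho)\ne0\Big\}.
\]
Let $\chi$ be a multiplicative character of order $q-1$, and write $\xi(\rho,\sigma)=\chi(\rho)^{n_1}\chi(\sigma)^{n_2}$ with $1\le n_1,n_2\le q-1$. If $n_2=q-1$, the sum in (iii) is that of a non-trivial character over $\F_q^*$ with at most two points removed, so its absolute value is at most $2$. Otherwise it equals $\pm\sum_\rho\chi(h(\rho))$, where
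\[
h(\rho)=\rho^{n_1}(2a+b\rho)^{n_2}(b+2c\rho)^{q-1-n_2}.
\]
If $a\ne0$, then $-2a/b$ is a root of multiplicity exactly $n_2$. If $c\ne0$, then $-b/(2c)$ is a root of multiplicity exactly $q-1-n_2$. In either case $h$ is not a constant times a $(q-1)$th power. It has at most three distinct roots, so Theorem~\ref{thm:weil}(a) gives (iii).

\emph{Even characteristic.} Let $G=\F_q^*\times(\F_q,+)$ and $\iota(x,x')=\big(x+x',\,x/(x+x')\big)$. With $u=x+x'$ and $v=y+y'$,
\[
Q(x,y)+Q(x',y')=au^2+cv^2+b(xv+yu+uv)=uv\,\big(a/\rho+c\rho+b(\sigma+1)\big),
\]
where $(\rho,\sigma)=(v/u,\ x/u+y/v)=\iota(x,x')^{-1}\iota(y,y')$. So (i) and (ii) hold for
\[
\Gamma=\big\{\big(\rho,\ 1+(a/\rho+c\rho)/b\big):\rho\ne0\big\}.
\]
Write $\xi(\rho,\sigma)=\chi(\rho)\psi(\sigma)$. If $\psi$ is trivial, then $\chi$ is not, and the sum in (iii) is zero. Otherwise Theorem~\ref{thm:weil}(b) applies, since $(a,c)\ne(0,0)$.
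\end{proof}

\section{A Key Bound for Partitions}

\begin{theorem}\label{thm:key}
Let $Q$ be admissible, let $\mathcal U,\mathcal V$ be partitions of $\F_q$ into non-empty sets, and put $K=|\mathcal U||\mathcal V|$. If $Q$ takes at most $R$ values on each box $U\times V$ with $U\in\mathcal U$ and $V\in\mathcal V$, then
\[
q^2\le4qR+9KR.
\]
In particular, $R\ge q/6$ or $KR\ge(q/6)^2$.
\end{theorem}

\begin{proof}
Let $F_1(x,x')=1/|U|$ if $x$ and $x'$ lie in the same class $U\in\mathcal U$, and $F_1(x,x')=0$ otherwise. Then
\begin{equation}\label{eq:norms}
\sum_{x,x'}F_1(x,x')=q,\qquad\sum_{x,x'}F_1(x,x')^2=\sum_xF_1(x,x)=|\mathcal U|.
\end{equation}
Define $F_2$ from $\mathcal V$ in the same way, and consider
\[
\Sigma\defeq\sum_{Q(x,y)=Q(x',y')}F_1(x,x')F_2(y,y').
\]
By Cauchy--Schwarz, a box $U\times V$ contains at least $|U|^2|V|^2/R$ ordered pairs of points with equal values of $Q$. Each has weight $1/(|U||V|)$, so $\Sigma\ge q^2/R$. It remains to show that $\Sigma\le4q+9K$.

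\emph{Degenerate terms.} Consider the terms with $x'=\pm x$. The polynomial $Q(x',\cdot)$ is non-constant unless $c=0$ and $x=0$. Outside that case, each $(x,y)$ admits at most four pairs $(x',y')$, each of weight at most $F_1(x,x)F_2(y,y)$. By \eqref{eq:norms} these terms sum to at most $4K$. The exceptional case contributes at most $F_1(0,0)\sum_{y,y'}F_2(y,y')\le q$. The terms with $y'=\pm y$ are symmetric, with an exceptional case only if $a=0$. As $a$ and $c$ are not both zero, the degenerate terms sum to at most $8K+q$.

\emph{Remaining terms.} Restrict $F_1,F_2$ to $\Omega$, and regard them as functions on $G$ by Lemma~\ref{lem:cayley}. Writing $\widehat F(\xi)=\sum_{z\in G}F(z)\overline{\xi(z)}$, the remaining terms sum to
\[
\sum_{z\in G}\sum_{\gamma\in\Gamma}F_1(z)F_2(z\gamma)=\frac1{|G|}\sum_\xi\overline{\widehat F_1(\xi)}\,\widehat F_2(\xi)\sum_{\gamma\in\Gamma}\xi(\gamma).
\]
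The trivial character contributes at most $q^2/(q-1)\le2q$. By Lemma~\ref{lem:cayley}(iii), Cauchy--Schwarz, Parseval's identity and \eqref{eq:norms}, the other characters contribute at most $2\sqrt{qK}\le q+K$.

Adding up gives $\Sigma\le4q+9K$. The last claim follows because $\frac46+\frac9{36}<1$.
\end{proof}

\section{Proof of Main Theorem}

\subsection{The Lower Bound}

We state the cut inequality for all $k$, for use in Section~\ref{sec:k}.

\begin{lemma}[Double cut]\label{lem:double}
Let $A,B\subseteq S$ be disjoint sets of size $k-1$ such that $Q(x,y)\defeq g_{i,j}(x\pi_A+y\pi_B)$ is admissible. Then every scheme for $g_{i,j}$ on $S$ satisfies
\[
t\ge2L\qquad\text{or}\qquad t\big(S\setminus(A\cup B)\big)\ge L.
\]
\end{lemma}

\begin{proof}
Run the scheme on the messages $f=x\pi_A+y\pi_B$. The symbols held in $B$ depend only on $x$, so the replies from $B$ partition the values of $x$ into at most $2^{t(B)}$ classes. Likewise, the replies from $A$ partition the values of $y$ into at most $2^{t(A)}$ classes. On a box, all replies from $A\cup B$ are fixed, so $Q$ takes at most $R=2^{t(S\setminus(A\cup B))}$ values. Now apply Theorem~\ref{thm:key}, noting that $KR\le2^t$.
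\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For distinct servers, $A=\{\alpha\}$ and $B=\{\beta\}$ give
\[
Q(x,y)=-\alpha x^2-(\alpha+\beta)xy-\beta y^2,
\]
of discriminant $(\alpha-\beta)^2$. This form is admissible unless $\beta=-\alpha$.

Order the servers $\alpha_1,\dots,\alpha_s$ so that their loads satisfy $t_1\ge\dots\ge t_s$. At least one of $\alpha_2,\alpha_3$ differs from $-\alpha_1$. So Lemma~\ref{lem:double} gives either $t\ge2L$, and we are done, or $t-t_1-t_3\ge L$. Put $m=\max\{s,4\}$. Since $t_1\ge t_3$,
\[
t\le2t_1+(m-2)t_3\le\frac m2(t_1+t_3).
\]
Hence $L\le(1-2/m)\,t$. Finally, $\frac m{m-2}=\min\{2,\frac s{s-2}\}$.
\end{proof}

\subsection{A Matching Scheme}\label{sec:scheme}

Interpolation from two servers costs $2\lceil\log q\rceil$ bits. So Theorem~\ref{thm:main}(b) follows from Schwartz--Zippel and the odd case of the next proposition. The even case is proved in Appendix~\ref{apx:even}.

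\begin{proposition}\label{prop:align}
Let $k=2$, $s\ge3$ and $\eps>0$. There is $C=C(s,\eps)$ such that, for every $q$, some non-zero $P\in\F_p[X_1,\dots,X_s]$ of degree at most $C$ has the following property. If $\alpha_1,\dots,\alpha_s\in\F_q$ and $P(\alpha_1,\dots,\alpha_s)\ne0$, then the $\alpha_l$ are distinct and
\[
\BW_{g_{0,1}}(\{\alpha_1,\dots,\alpha_s\})\le C+\eps\log q+
\begin{cases}\frac{s}{s-2}\log q&q\text{ odd},\\[2pt]\frac{s+2}{s-2}\log q&q\text{ even}.\end{cases}
\]
\end{proposition}

\paragraph{Parameters.}
Take integers $N$ and $M_0$, large in terms of $s$ and $\eps$, and set
\[
D=sN^s,\qquad D_0=2(N+1)^s,\qquad D'=\Big(1-\frac{\log12}{\log M_0}\Big)D-D_0.
\]
As $N,M_0\to\infty$ we have $D/D'\to\frac s{s-2}$ and $(D+D_0)/D'\to\frac{s+2}{s-2}$. Fix $N,M_0$ so that $D'>0$ and both ratios are within $\eps$ of their limits.

Let $M=\min\{p,M_0\}$ and $I=\{0,\dots,N-1\}^s$. Write $\alpha^n=\prod_l\alpha_l^{n_l}$, let $\mathbf e_l$ be the $l$th unit vector, and define the $D$ elements
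\[
\omega_{l,n}\defeq\alpha^{2n+\mathbf e_l},\qquad1\le l\le s,\ n\in I.
\]
Let $P$ be the product of all $X_l-X_{l'}$ with $l<l'$ and all polynomials $\sum_{l,n}h_{l,n}X^{2n+\mathbf e_l}$ with integers $|h_{l,n}|<M$, not all zero. The exponents $2n+\mathbf e_l$ are distinct and $M\le p$, so $P\ne0$ over $\F_p$. Its degree is bounded in terms of $s,N,M_0$. Assume from now on that $P(\alpha_1,\dots,\alpha_s)\ne0$.

\paragraph{Rounding.}
Define $\kappa:\F_q\to\Z/M\Z$ by $\kappa(z)=\lfloor M\,\Tr(z)/p\rfloor$, using any integer representative of the trace. Then
\begin{equation}\label{eq:carry}
\kappa(z_1+z_2+z_3+z_4)-\kappa(z_1)-\kappa(z_2)-\kappa(z_3)-\kappa(z_4)\in E,
\end{equation}
where $E=\{0\}$ if $M=p$, and $E=\{0,1,2,3\}$ otherwise. Let $\mathbf v(z)\defeq(\kappa(z\omega_{l,n}))_{l,n}$. Let $\mathcal N$ be the set of vectors of the form
\[
(x_n+y_{n+\mathbf e_l}-\delta_{l,n})_{l,n},\qquad x,y:\{0,\dots,N\}^s\to\Z/M\Z,\quad\delta_{l,n}\in E.
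\]
These are the possible patterns of interference, and $|\mathcal N|\le M^{D_0}|E|^D$.

\begin{lemma}\label{lem:mult}
Let $r=\lceil\log q/(D'\log M)\rceil$. There are $\mu_1,\dots,\mu_r\in\F_q$ such that every $\Delta\in\F_q^*$ has $\mathbf v(\mu_m\Delta)\notin\mathcal N$ for some $m$.
\end{lemma}

\begin{proof}
It suffices to show that $\Pr[\mathbf v(z)\in\mathcal N]\le M^{-D'}$ for uniform $z\in\F_q$. Independent uniform $\mu_m$ then fail with probability at most $(q-1)M^{-rD'}<1$.

If $M=p$, the $\omega_{l,n}$ are linearly independent over $\F_p$. So $\mathbf v(z)$ is uniform, and the probability is at most $M^{D_0-D}\le M^{-D'}$.

If $M=M_0<p$, let $\Phi(x)=|M^{-1}\sum_{h=0}^{M-1}\exp(2\pi\mathrm ihx)|^2$. This non-negative trigonometric polynomial has frequencies $|h|<M$ and constant term $1/M$. It is at least $4/\pi^2>1/3$ for $|x|\le1/(2M)$. So, for any vector $\mathbf w$,
\[
\Pr[\mathbf v(z)=\mathbf w]\le\mathbb E_z\prod_{l,n}3\,\Phi\Big(\frac{\Tr(z\omega_{l,n})}p-\frac{w_{l,n}+1/2}M\Big)=(3/M)^D.
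\]
The equality holds because $\sum h_{l,n}\omega_{l,n}\ne0$ for every non-zero frequency vector $h$, so only the constant term survives the expectation. Thus $\Pr[\mathbf v(z)\in\mathcal N]\le12^DM^{D_0-D}=M^{-D'}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:align} for odd $q$]
Server $\alpha_l$ sends
\[
\kappa\big(\mu\,\alpha^{2n}f(\alpha_l)^2\big)\qquad\text{for all }n\in I\text{ and }\mu\in\{\mu_1,\dots,\mu_r\}.
\]
The bandwidth is at most $s\lceil rN^s\log M\rceil\le\frac D{D'}\log q+D\log M_0+s$.

Suppose that two lines $f,\tilde f$ have the same transcript, and write $f^2-\tilde f^2=\Delta_0+\Delta_1X+\Delta_2X^2$. Then
\[
\mu\alpha^{2n}f(\alpha_l)^2=\mu\alpha^{2n}\tilde f(\alpha_l)^2+\mu\Delta_0\alpha^{2n}+\mu\Delta_1\omega_{l,n}+\mu\Delta_2\alpha^{2(n+\mathbf e_l)}.
\]
By \eqref{eq:carry}, $\mathbf v(\mu\Delta_1)\in\mathcal N$, with $x_n=-\kappa(\mu\Delta_0\alpha^{2n})$ and $y_n=-\kappa(\mu\Delta_2\alpha^{2n})$. This holds for every $\mu=\mu_m$, so Lemma~\ref{lem:mult} gives $\Delta_1=0$. Since $\Delta_1=2(f_0f_1-\tilde f_0\tilde f_1)$ and $q$ is odd, the two products agree.
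\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:QM}(b)]
Apply Proposition~\ref{prop:align} with seven servers and $\eps=1/20$, and let $s_0>C$. By Schwartz--Zippel, $P$ does not vanish on all of $S^7$ when $|S|\ge s_0$. So $S$ contains seven servers from which $f_0f_1$ can be computed with $1.85\log q+C$ bits.
\end{proof}

Requiring all $s_0$ servers to send at least one bit would add only a constant.

\section{Codes of Larger Dimension}\label{sec:k}

Fix $s\ge k\ge2$ and $0\le i<j<k$.

\begin{definition}[Generic set]\label{def:generic}
A set $S$ is \emph{generic} if the following hold.
\begin{enumerate}[label=(G\arabic*)]
\item For every $A\subseteq S$ of size $k-1$, the polynomial $u=\pi_A$ has $u_iu_j\ne0$.
\item For all disjoint $A,B\subseteq S$ of size $k-1$, the polynomials $u=\pi_A$ and $v=\pi_B$ have $u_iv_j\ne\pm u_jv_i$.
\item For every $Z\subseteq S$ of size $k-2$, the map $w\mapsto(w_i,w_j)$ is injective on the plane $W_Z$ of polynomials of degree less than $k$ that vanish on $Z$.
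\end{enumerate}
\end{definition}

\begin{observation}\label{obs:generic}
For any non-empty $T\subseteq\F_q$, all but an $O_s(1/|T|)$ fraction of the tuples in $T^s$ have distinct entries that form a generic set.
\end{observation}

\begin{proof}
Each of the $O_s(1)$ conditions asks that a polynomial of degree $O(k)$ in the points be non-zero. By Schwartz--Zippel, it suffices to check that none of these is the zero polynomial. Up to sign, $u_m$ is the elementary symmetric polynomial of degree $k-1-m$ in the points of $A$. This settles (G1). It also settles (G2), whose two sides have different degrees in those points.

For (G3), let $h=\pi_Z$. In the basis $h,Xh$, the map has determinant $h_ih_{j-1}-h_jh_{i-1}$. Here $h_0,\dots,h_{k-3}$ are algebraically independent, $h_{k-2}=1$ and $h_{-1}=h_{k-1}=0$. The first product is non-zero. The second is either zero or involves $h_{i-1}$, which the first does not.
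\end{proof}

In Lemma~\ref{lem:double}, the $2L$ bits may be spread over all of $S$. The next lemma confines them to $s-k+2$ servers, at the price of cutting out one server fewer. Its proof is a collision count in the style of the leftover hash lemma \cite{ILL89}.

\begin{lemma}[Nested cut]\label{lem:nested}
Let $S$ be generic, and let $A,Z\subseteq S$ have sizes $k-1$ and $k-2$; they may intersect. Then every scheme for $g_{i,j}$ on $S$ satisfies
\[
t(S\setminus Z)\ge2L\qquad\text{or}\qquad t\big(S\setminus(A\cup Z)\big)\ge L.
\]
\end{lemma}

\begin{proof}
Let $u=\pi_A$, and run the scheme on $f=w+zu$ with $w\in W_Z$ and $z\in\F_q$. The symbols held in $A$ depend only on $w$, and those held in $Z$ depend only on $z$. The replies from $A\setminus Z$ partition $W_Z$ into $K\le2^{t(A\setminus Z)}$ classes. For each class $U$ and each fixed $z$, the quantity
\[
g_{i,j}(w+zu)=w_iw_j+z(w_iu_j+w_ju_i)+z^2u_iu_j
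\]
takes at most $R=2^{t(S\setminus(A\cup Z))}$ values as $w$ ranges over $U$. So at least $q|U|^2/R$ triples $(z,w,w')\in\F_q\times U^2$ have $g_{i,j}(w+zu)=g_{i,j}(w'+zu)$.

A pair $(w,w')$ occurs in at most one such triple, unless the two polynomials in $z$ are identical. In that case $w'_iu_j$ and $w'_ju_i$ have the same sum and product as $w_iu_j$ and $w_ju_i$. By (G1) and (G3), this leaves at most two choices of $w'$ for each $w$. Therefore
\[
q|U|^2/R\le|U|^2+2q|U|.
\]
Dividing by $|U|$ and summing over the classes gives $q^2\le qR+2KR$. So $R\ge q/2$ or $KR\ge q^2/4$, and the lemma follows because $KR\le2^{t(S\setminus Z)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k} and Corollary~\ref{cor:QM}(a)]
Removing the $m$ heaviest servers leaves a load of at most $\frac{s-m}{s}\,t$. For \eqref{eq:k2}, let $Z$ be the $k-2$ heaviest servers. Choose $A$ so that $A\cup Z$ consists of the $\min\{s,2k-3\}$ heaviest, and apply Lemma~\ref{lem:nested}.

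If $s<2k-2$, then \eqref{eq:k1} follows from \eqref{eq:k2}. Otherwise split the $2k-2$ heaviest servers into halves $A$ and $B$. With $u=\pi_A$ and $v=\pi_B$, the form in Lemma~\ref{lem:double} has
\[
a=u_iu_j,\qquad b=u_iv_j+u_jv_i,\qquad b^2-4ac=(u_iv_j-u_jv_i)^2.
\]
It is admissible by (G1) and (G2), so that lemma gives \eqref{eq:k1}.

Generic sets exist for large $q$, by Observation~\ref{obs:generic}. For $s\le4k-4$ the right side of \eqref{eq:k1} is $2L>2\log q-6$, which gives Corollary~\ref{cor:QM}(a).
\end{proof}

A trace scheme in the style of \cite{GW17} shows that the ratio $\frac{2s}{s-k+2}$ cannot be improved in general.

\begin{proposition}\label{prop:both}
Let $(i,j)=(0,1)$, let $s-k\ge0$ be even, and put $n=(s-k+2)/2$. If $q=r^n$, where $r$ is a large enough power of $2$, then some generic $S$ of size $s$ has $\BW_{g_{0,1}}(S)\le\frac{2s}{s-k+2}\log q$.
\end{proposition}

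\begin{proof}
Write $\F_q=\F_r(\theta)$. By Observation~\ref{obs:generic} there is a generic $S\subseteq\{\tau-\theta:\tau\in\F_r\}$, and $0\notin S$ by (G1). Server $\alpha=\tau-\theta$ sends the trace of $f(\alpha)/\alpha^2$ down to $\F_r$. The bandwidth is $s\log r$, as claimed. This reply is the value at $T=\tau$ of
\[
h(T)=\sum_{\sigma\in\mathrm{Gal}(\F_q/\F_r)}\frac{f^\sigma(T-\sigma\theta)}{(T-\sigma\theta)^2},
\]
where $f^\sigma$ is obtained by applying $\sigma$ to the coefficients of $f$. Over the common denominator, the numerator of $h$ has degree at most $k-1+2(n-1)=s-1$. So if all replies vanish, then $h=0$. The principal part of $h$ at $\theta$ is $f_0/(T-\theta)^2+f_1/(T-\theta)$, so then $f_0=f_1=0$. The replies are additive in $f$, and hence determine both $f_0$ and $f_1$.
\end{proof}

\section{Other Non-linear Polynomials}

In this section $k=2$, and we prove Theorem~\ref{thm:all}. Call $H\in\F_q[x,y]$ \emph{special} if it equals $h(h_1(x)+h_2(y))$ or $h(h_1(x)h_2(y))$ for univariate polynomials $h,h_1,h_2$.

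\begin{theorem}[Tao {\cite[Theorem 1]{Tao15}}]\label{thm:tao}
For every $d$ there is $C_0\ge1$ such that the following holds in characteristic at least $C_0$. If $H\in\F_q[x,y]$ has degree at most $d$ and is not special, then $|H(U\times V)|\ge q/C_0$ for all $U,V\subseteq\F_q$ with $|U||V|\ge C_0q^{2-1/8}$.
\end{theorem}

Given $g$, define $H_{\alpha,\beta}(x,y)\defeq g\big(x\cdot(-\alpha,1)+y\cdot(-\beta,1)\big)$. As in Lemma~\ref{lem:double}, server $\alpha$ sees only $y$ and server $\beta$ sees only $x$.

\begin{lemma}\label{lem:special}
Suppose that $p>\deg g$ and that $g$ is not a polynomial in a single linear form. There is a non-zero $P\in\F_q[X,Y]$ of degree at most $6$ such that $H_{\alpha,\beta}$ is not special whenever $\alpha\ne\beta$ and $P(\alpha,\beta)\ne0$.
\end{lemma}

\begin{proof}
We use the classical derivative test for special forms (see \cite{ER00}). For vectors $u,v$, let $g_u,g_{uv},\dots$ denote the derivative tensors of $g$ evaluated on those vectors, and set
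\[
\Psi(u,v)=g_v^2(g_ug_{uuv}-g_{uu}g_{uv})-g_u^2(g_vg_{uvv}-g_{vv}g_{uv}).
\]
Take $u=(-\alpha,1)$ and $v=(-\beta,1)$ with $\alpha\ne\beta$, and suppose that $H=H_{\alpha,\beta}$ is special. If $H_xH_y=0$, then $\Psi(u,v)=0$. Otherwise $J=H_x/H_y$ is a rational function of $x$ times a rational function of $y$. In these coordinates $\Psi(u,v)=H_x^2H_y^2\,\partial_y(J_x/J)$, which is again zero. So we may take $P(\alpha,\beta)$ to be any non-zero coefficient of $\Psi((-\alpha,1),(-\beta,1))$, viewed as a polynomial in $X_0,X_1$.

Suppose that there is no such coefficient. Since $\Psi$ is homogeneous of degree $3$ in each of $u$ and $v$, it vanishes identically, so we may substitute vectors over $\F_q(X_0,X_1)$. As $g$ involves $X_1$ and $p>\deg g$, we have $\partial_1g\ne0$. Put $\sigma=-\partial_0g/\partial_1g$ and $u=(1,\sigma)$, so that $g_u=0$. Then $g_v^2g_{uu}g_{uv}=0$ as a polynomial in $v$. Cancelling $g_v^2$ and setting $v=u$ gives $g_{uu}=0$.

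The derivation $\mathcal D=\partial_0+\sigma\partial_1$ satisfies $\mathcal Dg=0$. Hence $0=\mathcal D^2g=g_{uu}+(\mathcal D\sigma)\partial_1g$, so $\mathcal D\sigma=0$. By induction, the $m$th derivative $g_{u\cdots u}$ equals $\mathcal D^mg=0$ for every $m\ge1$. Taylor's formula, valid because $p>\deg g$, gives
\[
g(X_0+T,\ X_1+\sigma T)=g(X_0,X_1).
\]
So through each point of $\overline\F_q^2$ where $\partial_1g\ne0$ there is a line of slope $\sigma$ on which $g$ is constant. If $\sigma$ were non-constant, we could choose two such points at which both $\sigma$ and $g$ differ. Their lines would meet, which is impossible. Thus $\sigma\in\F_q$ and $g=g(0,X_1-\sigma X_0)$, contrary to our assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take $C$ large in terms of $d$, $s$ and $C_0$. By Lemma~\ref{lem:special} and Schwartz--Zippel, we may assume that $H_{\alpha,\beta}$ is not special for any distinct $\alpha,\beta\in S$. Suppose that a scheme has $t<\frac s{s-2}\log q-C$. As $s\ge34$, we get $t<\frac{17}{16}\log q-C$.

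Being non-special, $H_{\alpha,\beta}$ involves $x$. As $q>d$, there is $y_0$ for which $H_{\alpha,\beta}(\cdot,y_0)$ is non-constant, and so takes at least $q/d$ values. The reply of server $\alpha$ is fixed once $y=y_0$. Hence $t-t_\alpha\ge\log(q/d)$, and so
\[
t_\alpha<\tfrac1{16}\log q-C+\log d\qquad\text{for every }\alpha\in S.
\]
Now let $\alpha,\beta$ be the two heaviest servers. The largest box cut out by their replies has at least $q^22^{-t_\alpha-t_\beta}\ge C_0q^{2-1/8}$ points. Theorem~\ref{thm:tao} gives
\[
(1-2/s)\,t\ge t-t_\alpha-t_\beta\ge\log(q/C_0).
\]
This contradicts the assumption on $t$ once $C\ge2\log C_0$.
\end{proof}

\appendix
\section{A scheme in characteristic two}\label{apx:even}

We prove Proposition~\ref{prop:align} for $q=2^e$, with the notation of Section~\ref{sec:scheme}. Here $M=2$, $\kappa=\Tr$ and $E=\{0\}$. Squaring produces no cross term, so we use the standard quadratic form $\phi(z)=\sum_{0\le a<b<e}z^{2^a+2^b}$. It takes values in $\F_2$ and satisfies
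\[
\phi(z+z')=\phi(z)+\phi(z')+\Tr(z)\Tr(z')+\Tr(zz').
\]
For each multiplier $\mu$ from Lemma~\ref{lem:mult}, let $\nu=\sqrt\mu$. Every server $\alpha_l$ sends $\phi(\nu\alpha^nf(\alpha_l))$ for all $n\in I$. For $l=1,2$, it also sends $\Tr\big(\nu\alpha^nf(\alpha_l)/(\alpha_1+\alpha_2)\big)$ for all $n\in\{0,\dots,N\}^s$. The bandwidth is
\[
r(D+D_0)\le\frac{D+D_0}{D'}\log q+D+D_0.
\]
Since
\[
f_0=\frac{\alpha_2f(\alpha_1)+\alpha_1f(\alpha_2)}{\alpha_1+\alpha_2},\qquad f_1=\frac{f(\alpha_1)+f(\alpha_2)}{\alpha_1+\alpha_2},
\]
the extra bits determine $\Tr(\nu\alpha^nf_0)$ and $\Tr(\nu\alpha^{n+\mathbf e_l}f_1)$ for all $l$ and all $n\in I$. Subtracting their product from $\phi(\nu\alpha^nf(\alpha_l))$, the user learns
\[
\phi(\nu\alpha^nf_0)+\phi(\nu\alpha^{n+\mathbf e_l}f_1)+\Tr(\mu\,\omega_{l,n}f_0f_1).
\]
So if $f$ and $\tilde f$ have the same transcript and $\Delta=f_0f_1-\tilde f_0\tilde f_1$, then $\mathbf v(\mu\Delta)\in\mathcal N$ for every multiplier $\mu$. Lemma~\ref{lem:mult} gives $\Delta=0$.\qed

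\end{document}
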